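# Tight one-pass space bounds for approximating the LMS line in a slab

Claude

*Autonomous unpublished manuscript*

## Abstract

The least median-of-squares (LMS) line is the center line of the strip of least vertical height that encloses half, or more generally a fixed fraction, of n given points. Mount, Netanyahu, Romanik, Silverman and Wu proposed approximating it with two tolerances at once, one on the number of enclosed points and one on the height. We ask how much memory the second tolerance saves.

Suppose that the x-coordinates lie in [0,1], that slopes are restricted to [−1,1], and that a quantile error ε and an additive height error δ are allowed, both below a small constant. For n ≥ ε⁻² points with O(log n)-bit coordinates, we show that

$$\min\{\varepsilon^{-4/3},\ \varepsilon^{-1}\delta^{-3/8}\}$$

bits are necessary and sufficient for a one-pass algorithm, up to factors polylogarithmic in n. Up to logarithmic factors, this is also the worst-case number of lines needed to approximate all the levels of the dual arrangement within the slab. With no restriction on abscissas or slopes, and with δ a relative error, we obtain the same upper bound in two passes, and we show that one pass is not always enough. Our bounds concern space and not running time.

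*Keywords:* Least median-of-squares regression; Streaming algorithms; Line arrangements; Discrepancy; Incidences

## 1. Introduction

Let S be a multiset of n points in the plane, fix a quantile 0 < q < 1, and let k = ⌈qn⌉. A *strip* is the closed region between two parallel nonvertical lines, and its *height* is measured vertically. The LMS problem (Rousseeuw, 1984) asks for a strip of least height containing at least k points. It can be solved in O(n²) time if all the points are held in memory (Edelsbrunner and Souvaine, 1990). We consider the case in which they are not.

### 1.1. Approximating LMS

Mount et al. (2007) defined a *hybrid approximation*, with quantile error ε and residual error $\varepsilon_r$. This is a strip that contains at least (1−ε)qn points and whose height is at most $1+\varepsilon_r$ times the optimum. Their complexity bounds use only the quantile error. In particular, the size of the sample drawn by their first algorithm takes no account of $\varepsilon_r$. It is natural to ask how much less of the data must be kept when both errors are allowed.

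Their second algorithm treats one interval of slopes, or *slab*, at a time, and in that setting the question has a sharp answer. In the *slab problem* we have S ⊂ [0,1]×ℝ, so the responses may contain arbitrary outliers. We must return a strip that contains at least (1−ε)qn points and has height at most h\*+δ, where h\* is the optimum over strips with slope in [−1,1]. If the LMS slope lies in this interval and the LMS height is at least h₀, then taking $\delta=\varepsilon_r h_0$ yields a hybrid approximation.

### 1.2. Earlier work

Bagchi et al. (2007) approximated LMS in a data stream by maintaining a sample that preserves all range counts to within εn. For halfplanes, the optimal size of such a sample is $\Theta(\varepsilon^{-4/3})$ (Alexander, 1990; Matoušek, 1995). This size is attainable in a stream up to logarithmic factors (Suri et al., 2006; Agarwal et al., 2013). Huang and Yi (2017) and Wei and Yi (2018) derived communication and space lower bounds for range counting from discrepancy. None of these bounds benefits from a tolerance on the height.

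The closest work involving a geometric tolerance is that of Phillips and Zheng (2015), who bound sample sizes for halfspaces with blurred boundaries. In the slab problem, the standard approach is to round the points to a grid of spacing δ and apply the halfplane bound in each unit square. This gives a sample of size about $\varepsilon^{-1}\delta^{-1/2}$. We shall see that the exponent 1/2 is not optimal.

### 1.3. Summary of results

The points arrive in arbitrary order, n is known, and coordinates are fractions with O(log n)-bit numerators and denominators. Space is measured in bits, Õ hides factors polylogarithmic in n, and constants may depend on q. Define

$$\Phi(\varepsilon,\delta)=\min\{\varepsilon^{-4/3},\ \varepsilon^{-1}\delta^{-3/8}\},\qquad \Phi(\varepsilon,0)=\varepsilon^{-4/3}.$$

The lower bounds below assume that ε and δ are below a small constant and that n ≥ ε⁻².

- The slab problem can be solved deterministically in one pass with Õ(Φ(ε,δ)) space (Theorem 2). Every randomized one-pass algorithm needs Ω(Φ(ε,δ)/log³(1/ε)) space (Theorem 4). Thus the height tolerance gives no polynomial saving until δ exceeds $\varepsilon^{8/9}$.
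- The same function gives the worst-case size of the smallest sample that approximates every level in the slab, up to logarithmic factors (Theorems 1 and 4).
- For unrestricted abscissas and slopes and $0<\varepsilon_r\le1$, a randomized two-pass algorithm finds a hybrid approximation in $\tilde O(\Phi(\varepsilon,\varepsilon_r))$ space (Theorem 3). This is Õ(1/ε) for constant $\varepsilon_r$, whereas one pass requires $\Omega(\varepsilon^{-6/5}/\log(1/\varepsilon))$ space for every $\varepsilon_r$ (Theorem 5).

Section 2 collects definitions and tools. Section 3 constructs the samples, and Section 4 gives the algorithms. Section 5 proves the lower bounds.

## 2. Computational methods

### 2.1. Levels and hybrid samples

For a line ℓ: y = ux+v and a point p = (x,y), let $d_\ell(p)=y-ux-v$ be the residual. Write ℓ+a for the line raised by a. For a weighted point set S, let $N_S(u,v)$ be the weight of the points on or below ℓ, and let $F_S(u,v)$ be this weight as a fraction of the total.

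We call R an *(ε,δ)-sample* of S if, for all |u| ≤ 1 and all v,

$$F_S(u,v-\delta)-\varepsilon\ \le\ F_R(u,v)\ \le\ F_S(u,v+\delta)+\varepsilon. \tag{1}$$

In the dual arrangement, this says that the levels of R follow those of S across the slab, up to a fraction ε in rank and a distance δ in height. Three properties are immediate.

*Composition.* An (ε′,δ′)-sample of an (ε,δ)-sample is an (ε+ε′, δ+δ′)-sample.

*Union.* Replacing disjoint parts of S by (ε,δ)-samples of the same total weights gives an (ε,δ)-sample of S.

*Strip enclosure.* Let R be an (ε,δ)-sample of S, both of total weight n. Suppose a strip with slope in [−1,1] has weight a in one of the two sets. After it is widened by δ on each side, it has weight at least a−2εn in the other. To see this, apply (1) at the upper boundary and take the limit from below at the lower boundary.

### 2.2. Three known results

The first result is due to Matoušek (1995).

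**Fact 1.** *Any n points in the plane can be given signs ±1 so that the sum over every halfplane is $O(n^{1/4})$ in absolute value.*

The second is the theorem of Banaszczyk (1998), applied to an intersection of symmetric slabs that has Gaussian measure at least 1/2. Its use with matrix factorizations follows Larsen (2014) and Matoušek et al. (2020).

**Fact 2.** *Let $a_1,\dots,a_n$ be vectors of Euclidean norm at most A, and let $b_1,\dots,b_K$ be arbitrary vectors in the same space. There are signs $\chi_i$ such that $|\langle b_j,\sum_i\chi_i a_i\rangle|=O(A\|b_j\|\sqrt{\log 2K})$ for every j.*

The third is the concentration inequality of Talagrand (1995).

**Fact 3.** *Let f be convex and 1-Lipschitz on $\mathbb R^N$, and let w be uniform in $\{0,1\}^N$. Then f(w) differs from its median by at least t with probability at most $4e^{-ct^2}$, for an absolute constant c > 0.*

## 3. Constructing hybrid samples

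We build a sample by repeatedly discarding half of the points. The idea is as follows. If many points lie close to a line, then (1) forgives a large counting error at that line, because moving the line by δ changes the count substantially. The difficult lines are those with few points close to them. We show that such lines also have, on average, few incidences with the point set at somewhat coarser resolutions. This sparsity leads to a good halving.

Throughout this section both coordinates are multiplied by a power of two m ≥ 16. Points then lie in [0,m]×ℝ, and lines still have slopes in [−1,1]. For a power of two s, an *s-cell* is a square [is,(i+1)s)×[js,(j+1)s) with i and j integers. The *s-class* of a line ℓ is the s-cell containing the pair (ℓ(0),ℓ(m)).

### 3.1. Incidences at two scales

The following lemma is a form of the high–low inequality. The method goes back to Roth (1972), and was developed by Guth et al. (2019) and Cohen et al. (2023). We include a proof of the version that we need.

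**Lemma 1.** *Let 1 ≤ s ≤ m be a power of two. Let P be a finite set of points with at most one in each s-cell, and let L be a finite multiset of lines with at most eight in each s-class. Let I(t) be the number of pairs (p,ℓ) with $|d_\ell(p)|\le t$. Then, for an absolute constant C,*

$$I(16s)\le Cs\left(I(3)+\sqrt{|P|\,|L|\,m\log m}\right).$$

**Proof.** Let $\eta_t$ be the uniform probability density on the square [−t/2,t/2]², and let $\varphi_t$ be the uniform probability density on [−2t,2t]. Define

$$f_t(z)=\sum_{p\in P}\eta_t(z-p),\qquad J_t=\int f_t(z)\sum_{\ell\in L}\varphi_t(d_\ell(z))\,dz .$$

Within the square of side t centered at p, the residual differs from $d_\ell(p)$ by at most t. Hence

$$I(t)\le 4tJ_t\le I(3t). \tag{2}$$

We compare $J_t$ with $J_{2t}$ for t = 1, 2, 4, …, 8s. The density $\eta_{2t}$ is the average of the four translates of $\eta_t$ by (±t/2, ±t/2). Therefore

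$$J_{2t}-J_t=\int_D f_t(z)\sum_{\ell\in L}\psi_\ell(d_\ell(z))\,dz ,$$

where D = [−4m,5m]×ℝ contains the support of $f_t$. Here $\psi_\ell$ is an average of four translates of $\varphi_{2t}$, each by at most t, minus $\varphi_t$. Thus $\psi_\ell$ has integral zero, is supported in [−5t,5t], and is O(1/t) in absolute value.

The squares of side t centered at the points overlap O(1) times. It follows that $\|f_t\|_2^2=O(|P|/t^2)$.

Now consider two lines ℓ and ℓ′. The function $g(a)=\int\psi_\ell(y)\psi_{\ell'}(y+a)\,dy$ has integral zero, is supported in [−10t,10t], and is O(1/t) in absolute value. Let α and β be the values of ℓ−ℓ′ at the two sides of D. Then

$$G(\ell,\ell'):=\int_D\psi_\ell(d_\ell(z))\,\psi_{\ell'}(d_{\ell'}(z))\,dz=\int_{-4m}^{5m}g(\ell(x)-\ell'(x))\,dx$$

is 9m times the average of g between α and β. If both |α| and |β| exceed 10t, the interval between them either misses or contains the support of g, and so G = 0. In all cases |G| = O(m/max{t, |α−β|}).

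Fix ℓ and an integer i ≥ 0. The conditions min{|α|,|β|} ≤ 10t and it ≤ |α−β| < (i+1)t confine (α,β) to O(1) squares of side O(t). The same is then true of (ℓ′(0),ℓ′(m)), so only O(1) lines ℓ′ satisfy them. Since |α−β| = O(m), summing over i gives $\sum_{\ell'}|G(\ell,\ell')|=O((m/t)\log m)$.

By the Cauchy–Schwarz inequality,

$$|J_{2t}-J_t|=O\left(t^{-3/2}\sqrt{|P|\,|L|\,m\log m}\right).$$

Summing over t and applying (2) to $J_1$ and $J_{16s}$ completes the proof. □

### 3.2. Halving

**Lemma 2.** *Let S ⊂ [0,1]×ℝ be a multiset of even size n, and let 0 < δ ≤ 1. Some n/2 points of S form a (T/n, δ)-sample of S, where $T=O(\delta^{-3/8}\log^2(n/\delta))$.*

**Proof.** Rescale by the least power of two m ≥ 13/δ, and put λ = log(nm). The *collar* of a line ℓ is the set where $|d_\ell|\le3$. Count the points of S in the collar of ℓ−6 and in the collar of ℓ+6, and let c(ℓ) be the smaller count.

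*Rounding.* Let $p_s$ be the lower left corner of the s-cell of p. Let $\ell_s$ be the line obtained by rounding ℓ(0) and ℓ(m) down to multiples of s. Define $A_s(\ell,p)$ to be 1 if $p_s$ is on or below $\ell_s$, and 0 otherwise. The two roundings together change a residual by less than 3s, so

$$A_s(\ell,p)=1\ \text{ if } d_\ell(p)\le-3s,\qquad A_s(\ell,p)=0\ \text{ if } d_\ell(p)\ge 3s. \tag{3}$$

Let s₀ be the power of two with $m^{1/4}\le s_0<2m^{1/4}$, and write

$$A_1=A_{s_0}+\sum_{s=1,2,4,\dots,s_0/2}D_s,\qquad D_s=A_s-A_{2s}.$$

The entry $D_s(\ell,p)$ lies in {0,±1} and depends only on the s-class of ℓ and the s-cell of p. By (3), it vanishes unless $|d_\ell(p)|<6s$. We regard $D_s$ as a matrix whose rows are classes and whose columns are the cells occupied by S. Only finitely many rows are nonzero, and we discard the others.

*Splitting $D_s$.* For an s-class κ, let c(κ) be the least value of c(ℓ) among its lines. Take any set of rows and any set of columns. For each column, choose a point of S in that cell. For each row κ, choose a line attaining c(κ) and shift it by ±6 so that its collar contains c(κ) points of S. Call the resulting collections P and L.

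A translate of an s-cell meets at most four s-cells, so each class contains at most eight lines of L. Every nonzero entry of the submatrix gives a pair with residual at most 6s+6 ≤ 16s in absolute value. Put $\tau_s=Cs\sqrt{m\log m}$. By Lemma 1, the number of nonzero entries is at most

$$\sum_{\text{rows }\kappa}\bigl(Cs\,c(\kappa)+\tau_s\bigr)+\tau_s|P| .$$

Consequently, every nonempty submatrix has a row κ with at most $2(Cs\,c(\kappa)+\tau_s)$ nonzero entries or a column with at most $2\tau_s$ nonzero entries. Remove such rows and columns one at a time. Assign the entries removed with a row to $D_s'$ and those removed with a column to $D_s''$. Then $D_s=D_s'+D_s''$, where every row of $D_s'$ obeys the row bound and every column of $D_s''$ obeys the column bound. (For this use of sparsity with exact incidences, see Adibelli and Tomon, 2026.)

*Factoring $A_1$.* Consider the following *basic vectors*, each indexed by the points of S.

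1. In each vertical column of s₀-cells, sort the points by y and take the indicators of the dyadic intervals of this order.
2. For each s < s₀, take the indicators of the occupied s-cells.
3. For each s < s₀, take the rows of $D_s''$ divided by $\sqrt{\tau_s}$, where each point receives the entry of its cell.

Let $a_p$ list the entries of all the basic vectors at the point p. The first kind contributes O(log n) to $\|a_p\|^2$, and the other two contribute O(1) for each s. Hence $\|a_p\|^2=O(\lambda)$.

We now express each row of $A_1$ through the basic vectors. A row of $A_{s_0}$ selects a prefix in each of O(m/s₀) vertical columns, so it is a sum of $O(m^{3/4}\lambda)$ vectors of the first kind. The row of $D_s'$ belonging to ℓ is a signed sum of $O(s\,c(\ell)+\tau_s)$ vectors of the second kind. The row of $D_s''$ is $\sqrt{\tau_s}$ times one vector of the third kind. Summing over s, we obtain

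$$A_1(\ell,p)=\langle b_\ell,a_p\rangle,\qquad \|b_\ell\|^2=O\bigl(m^{3/4}\lambda+m^{1/4}c(\ell)\bigr).$$

Let $G_\ell=\{p\in S:A_1(\ell,p)=1\}$. These sets are cut from the rounded points by halfplanes, so there are O(n²) of them. For each one, select a defining line with the least c(ℓ), and apply Fact 2 to the selected vectors $b_\ell$. We obtain signs χ such that, for every ℓ,

$$|\chi(G_\ell)|=O\left(\lambda^{3/2}m^{3/8}+\lambda\, m^{1/8}\sqrt{c(\ell)}\right)\le c(\ell)+T, \tag{4}$$

where $T=O(\lambda^2m^{3/8})$. A line far above S has c(ℓ) = 0, so |χ(S)| ≤ T. After changing at most T/2 signs and doubling T, we may assume that exactly half of the signs are positive. Let R be this half, so that $2|R\cap G_\ell|=|G_\ell|+\chi(G_\ell)$.

*Checking (1).* Fix (u,v). First let ℓ have slope u and intercept v+3. By (3), $G_\ell$ includes every point counted by $N_S(u,v)$, and it lies below the collar of ℓ+6. Thus (4) gives

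$$2N_R(u,v)\le|G_\ell|+c(\ell)+T\le N_S(u,v+12)+T.$$

Next let ℓ have intercept v−3. Every point of $G_\ell$ is now counted by $N_S(u,v)$, and $G_\ell$ includes all the points in or below the collar of ℓ−6. Thus

$$2N_R(u,v)\ge|G_\ell|-c(\ell)-T\ge N_S(u,v-13)-T.$$

Dividing by n and undoing the scaling gives the result. □

In the same way, Fact 1 gives a half of S that is an $(O(n^{-3/4}),0)$-sample.

**Theorem 1.** *Let 0 < ε ≤ 1/2 and 0 ≤ δ ≤ 1. Every finite S ⊂ [0,1]×ℝ has an (ε,δ)-sample that is an equally weighted multiset of O(Φ(ε,δ) log³(1/ε)) of its points.*

**Proof.** By the standard sampling bound for halfplanes, S has an (ε/2,0)-sample whose size is O(ε⁻²) and is a power of two. Halve it repeatedly, which takes O(log(1/ε)) steps. If $\delta\le\varepsilon^{8/9}$, use Fact 1. Otherwise use Lemma 2, sharing δ equally among the steps. The counting errors increase geometrically, so their sum is dominated by the last one. If we stop at a suitable constant times the stated size, the sum is at most ε/2. □

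## 4. Streaming algorithms

### 4.1. One pass in a slab

We combine halving with the merge-and-reduce scheme, as in Bagchi et al. (2007). We may assume that ε ≥ 1/n, since otherwise the whole input fits in the stated space. Let Λ = ⌈log₂ n⌉+1, and let b be an even buffer size.

> **streamSample**(S, ε, δ):
>
> (1) Keep buffers numbered 0, …, Λ. A point in buffer i has weight $2^i$. Place each arriving point in buffer 0.
>
> (2) Whenever a buffer holds b points, empty it and place a good half of them in the next buffer. If $\delta\le\varepsilon^{8/9}$, a good half is one with the guarantee of Fact 1. Otherwise it is one with the guarantee of Lemma 2 for the parameter δ/Λ.
>
> (3) At the end, return the weighted contents of all the buffers.

**Lemma 3.** *For a suitable b = Õ(Φ(ε,δ)), this procedure returns an (ε,δ)-sample of total weight n, using Õ(Φ(ε,δ)) space.*

**Proof.** Let T/b be the counting error of one halving. Let $S_i$ consist of all the points that ever enter buffer i, together with the final contents of the lower buffers, each with its weight. By the union property, $S_{i+1}$ is a (T/b, δ/Λ)-sample of $S_i$. By composition, the output is a (ΛT/b, δ)-sample of S. In the two cases T is $O(b^{1/4})$ and $\tilde O(\delta^{-3/8})$, respectively. Hence some b = Õ(Φ) makes ΛT/b ≤ ε.

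A good half can be found by trying all halves and testing (1). The three functions in (1) are constant on the faces of an arrangement of O(b) dual lines. It therefore suffices to test polynomially many pairs (u,v), and these can be enumerated with O(log n) extra bits. □

**Theorem 2.** *For 0 < ε ≤ 1/2 and 0 ≤ δ ≤ 1, the slab problem can be solved deterministically in one pass with Õ(Φ(ε,δ)) space.*

**Proof.** Put ε′ = qε/4, and compute an (ε′,δ/4)-sample R. By enumeration, find the narrowest strip with slope in [−1,1] whose weight in R is at least k−2ε′n. By strip enclosure, its height is at most h\*+δ/2. Widen it by δ/4 on each side. The result has height at most h\*+δ and contains at least k−4ε′n ≥ (1−ε)qn points of S. □

### 4.2. Two passes for unrestricted data

Once a point of the optimal strip is known, a projective change of coordinates reduces the general problem to the slab setting. Anchoring the search at a data point is an idea used by Olson (1997).

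**Theorem 3.** *Let 0 < ε ≤ 1/2 and $0<\varepsilon_r\le1$. For any n points with O(log n)-bit coordinates, a randomized two-pass algorithm returns a hybrid approximation with probability at least 1−1/n, using $\tilde O(\Phi(\varepsilon,\varepsilon_r))$ space.*

**Proof.** Let h\* now denote the unrestricted optimum. It is determined by at most three points, so it is either zero or between $n^{-O(1)}$ and $n^{O(1)}$. Put ε′ = qε/4 and $\delta=\varepsilon_r/32$.

In the first pass, sample O(log n) *anchors* from S. With probability at least 1−1/n, one of them lies in a fixed optimal strip. In the second pass, do the following for every anchor and for each of O(log n) powers of two h. These are chosen so that, if h\* > 0, one of them satisfies 2h\* ≤ h < 4h\*.

Translate the anchor to the origin. Group the points by the sign of x and the value of ⌊log₂|x|⌋, which gives O(log n) groups. In the group with $2^j\le x<2^{j+1}$, set

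$$x'=2^j/x\in(1/2,1],\qquad y'=2^jy/(hx).$$

The inequality y−ux ≤ v is equivalent to $y'-(v/h)x'\le 2^ju/h$. For |v| ≤ h, the new slope v/h lies in [−1,1]. Changing the right-hand side by δ amounts, at any point of the group, to changing v by at most 2δh.

Compute an (ε′,δ)-sample of the transformed group and map it back. Groups with x < 0 are reflected first, and for the points with x = 0 we sample the points (0,y/h). The union R of these samples satisfies

$$N_S(u,v-2\delta h)-\varepsilon'n\le N_R(u,v)\le N_S(u,v+2\delta h)+\varepsilon'n$$

for all slopes u and all |v| ≤ h.

Find the narrowest strip with both intercepts in [−3h/4,3h/4] and weight at least k−2ε′n in R, if there is one. Widen it by 2δh on each side and call it a *candidate*. As in Theorem 2, every candidate contains at least (1−ε)qn points. For a successful anchor and the correct h, the optimal strip has intercepts in [−h/2,h/2], so widening it by 2δh on each side gives an eligible strip. The resulting candidate has height at most $h^*+8\delta h\le(1+\varepsilon_r)h^*$.

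It remains to treat h\* = 0. For each anchor, count its copies, and run the frequent-items algorithm of Misra and Gries (1982) on the slopes y/x of the points with x ≠ 0. With O(1/ε) counters, this underestimates the number of points on each nonvertical line through the anchor by at most qεn. A line whose estimate is at least k−qεn is also a candidate. We return the narrowest candidate. □

## 5. Lower bounds

The proof of Lemma 2 suggests what a hard input looks like. Its points and lines should be evenly spread, so that counting is difficult. Each line should also have an empty band just above it, so that the height tolerance does not help. Rational points and lines with small denominators have both properties.

### 5.1. Recovering bits from approximate counts

**Lemma 4.** *Let B be an L×N matrix with at least r singular values that are at least θ > 0, and let w be uniform in $\{0,1\}^N$. Suppose that a message, together with random bits independent of w, determines a vector z such that*

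$$\|Bw-z\|_\infty\le\tfrac14\theta\sqrt{r/L}$$

*with probability at least 1/2. Then the message needs Ω(r)−O(1) bits.*

**Proof.** Let Π be the orthogonal projection onto the span of the top r right singular vectors. For fixed z, the singular value decomposition gives a vector z′ such that $\|Bw-z\|_2\ge\theta f(w)$, where $f(w)=\|\Pi w-z'\|_2$. The stated accuracy therefore implies that f(w) ≤ √r/4.

The function f is convex and 1-Lipschitz, and E f² ≥ r/4. By Fact 3, its median is at least √r/2−O(1), and f(w) ≤ √r/4 has probability $O(e^{-\Omega(r)})$. Fix the random bits and take a union bound over the possible messages. □

### 5.2. A rational configuration

**Lemma 5.** *For every sufficiently large integer M, there are a set P of at most M² points in the unit square and a family of at most M² pairs of lines with the following properties.*

(a) *Every line has slope in [0,1] and stays in the unit square for 0 ≤ x ≤ 1. In each pair, the second line lies above the first on this interval.*

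(b) *Every nonzero residual of a point of P from one of the lines is $\Omega(M^{-4/3})$ in absolute value.*

(c) *Let B be the 0/1 matrix whose row for a pair marks the points strictly above the first line and on or below the second. Then B has Ω(M²/log M) singular values that are Ω(√M).*

**Proof.** Let $Q=\lceil C_0M^{1/3}\rceil$ for a large constant C₀. Call a point *simple* if its coordinates are fractions with a common denominator at most Q². Divide the unit square into M² half-open cells of side 1/M, and call a cell *empty* if it contains no simple point.

We first show that few cells are empty. By Dirichlet's theorem, for every ξ ∈ [0,1]² there is a positive integer z ≤ Q² such that both coordinates of zξ are within 1/Q of integers. Thus ξ is within 1/(zQ) of a simple point in each coordinate. If ξ lies in the central square of side 1/(2M) of an empty cell, this forces z ≤ 4M/Q. Each z serves a set of ξ of area at most 4/Q². Hence the fraction of empty cells is at most 64M/Q³, which is at most γ := 64/C₀³.

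Let P contain one simple point from each nonempty cell. If (u,v) is the point chosen in cell (i,j), let $\ell_{ij}$ be the line y = ux+v. Each residual y−ux−v is a fraction with denominator at most Q⁴, which proves (b).

Take all pairs $(\ell_{ij},\ell_{i,j+5})$ with 0 ≤ i,j < M/4 for which both lines exist. There are at least (1/16−2γ)M² of them, and they satisfy (a). Call the region between the two lines, over 0 ≤ x ≤ 1, *tube* (i,j). It lies within the band 0 ≤ My−ix−j ≤ 7, and it contains the band 2 ≤ My−ix−j ≤ 5. In particular, it contains a whole cell in each of the M columns. Each cell meets O(M) tubes. For small enough γ, therefore,

$$\operatorname{tr}(BB^T)\ge(1/16-2\gamma)M^3-O(\gamma M^3)\ge cM^3$$

for a constant c > 0.

Fix a tube (i,j) and an integer t with 0 ≤ t < M/4. The tube meets O(t+1) tubes (i′,j′) with |i−i′| = t. Each such intersection extends over O(M/(t+1)) columns and has O(1) points in each. Hence

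$$\operatorname{tr}\bigl((BB^T)^2\bigr)=O\Bigl(M^2\sum_{t<M}(t+1)\frac{M^2}{(t+1)^2}\Bigr)=O(M^4\log M).$$

We finish with the trace argument of Chazelle and Lvov (2001). The matrix $BB^T$ has at most M² eigenvalues, so those that are at least cM/2 sum to at least cM³/2. By the Cauchy–Schwarz inequality, there are Ω(M²/log M) of them. □

### 5.3. The reduction to LMS

**Theorem 4.** *Fix 0 < q < 1. There is a constant c₀ > 0 such that the following hold whenever 0 < ε ≤ c₀ and 0 ≤ δ ≤ c₀.*

(i) *For n ≥ ε⁻², every one-pass algorithm that solves the slab problem with probability at least 2/3 uses Ω(Φ(ε,δ)/log³(1/ε)) bits. The same holds for hybrid approximation with $\varepsilon_r=\delta$.*

(ii) *Some S ⊂ [0,1]×ℝ needs Ω(Φ(ε,δ)/log³(1/ε)) points in any (ε,δ)-sample that is an equally weighted multiset of its points.*

**Proof.** For small constants c₁ and c₂, chosen in this order, put

$$M=\Bigl\lfloor c_2\min\bigl\{\delta^{-3/4},\ (\varepsilon\sqrt{\log(1/\varepsilon)})^{-2/3}\bigr\}\Bigr\rfloor,\qquad W=\Bigl\lfloor\frac{c_1}{\varepsilon M^{3/2}\sqrt{\log M}}\Bigr\rfloor .$$

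If c₀ is small, then M is large enough for Lemma 5. If c₂ is small, then W ≥ 1 and every nonzero residual in that lemma exceeds 2δ in absolute value.

Take W copies of the configuration, raising the ith by 10i. Let N ≤ WM² be the total number of points, and let B now be the block diagonal matrix with W copies of the earlier matrix. It has L ≤ WM² rows and

$$r=\Omega\left(\frac{WM^2}{\log M}\right)=\Omega\left(\frac{\sqrt M}{\varepsilon\log^{3/2}M}\right)=\Omega\left(\frac{\Phi(\varepsilon,\delta)}{\log^{2}(1/\varepsilon)}\right)$$

singular values that are Ω(√M). Lemma 4 tolerates an error of order $\sqrt{M/\log M}$, while $\varepsilon N\le c_1\sqrt{M/\log M}$. So, if c₁ is small, any message that estimates Bw to within O(εN) needs Ω(r) bits.

*Proof of (i).* Let β = min{q,1−q}/10 and μ = ⌊βn/N⌋. Since $N=O(\varepsilon^{-4/3})$ and n ≥ ε⁻², we have μ ≥ βn/(2N). Given $w\in\{0,1\}^N$, begin the stream with μ copies of each point selected by w. For a line ℓ of the construction, let a(ℓ) be the number of selected points in its own copy that lie on or below it. Each entry of Bw is a difference of two such numbers.

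For each ℓ and each t ∈ {0,…,N}, define a continuation of the stream. Let σ be the strip between ℓ−2 and ℓ. Place k−μt points, as evenly as possible, at the four *corners* where the boundary of σ meets x = 0 and x = 1. Pad the stream to length n with *fillers* (0,−10), (0,−20), and so on. This is possible because k+βn ≤ n. Say that the algorithm *accepts* if its output has height at most 2+2δ.

If a(ℓ) ≥ t, then σ contains at least k points, and a correct run accepts.

Conversely, suppose that a correct run accepts. Its strip contains at most one filler. If it missed a corner, it would contain at most 3k/4+βn+2 < (1−ε)qn points. It therefore contains all four corners, and over [0,1] it lies between ℓ−2−2δ and ℓ+2δ. Since nonzero residuals exceed 2δ and the copies are far apart, it contains no input point outside σ. Hence k−μt+μa(ℓ) ≥ (1−ε)qn, which gives

$$a(\ell)\ge t-\frac{\varepsilon qn+1}{\mu}\ge t-\frac{4\varepsilon N}{\beta}.$$

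Thus the largest accepted t estimates a(ℓ) to within O(εN).

Run O(log(1/ε)) independent copies of the algorithm on the first part of the stream. The message consists of their memory states and the number of selected points. There are only $\varepsilon^{-O(1)}$ continuations. With probability at least 1/2, a majority of the copies is correct on every one of them, and majority votes then estimate Bw to within O(εN). Each copy must therefore use Ω(r/log(1/ε)) bits.

*Proof of (ii).* Let S be the set selected by w, and let R be an (ε,δ)-sample of it. For each line (u,v) of the construction we have $F_S(u,v+2\delta)=F_S(u,v)$. By (1), $F_R(u,v+\delta)$ is within ε of this value. So R and |S| determine Bw to within 2εN. Each point of R can be named with O(log(1/ε)) bits. Hence, for some w, every such sample has Ω(r/log(1/ε)) points. □

Finally, we show that the second pass in Theorem 3 cannot be removed in general.

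**Theorem 5.** *Fix 0 < q < 1, let ε be sufficiently small, and let n ≥ ε⁻². For any $\varepsilon_r\ge0$, a one-pass algorithm that returns a hybrid approximation for unrestricted data with probability at least 2/3 uses $\Omega(\varepsilon^{-6/5}/\log(1/\varepsilon))$ bits.*

**Proof.** We use the grid configuration of Elekes (2002). Take the N = 2M³ points {1,…,M}×{1,…,2M²}, and the M³ lines with integer slope in [1,M] and integer intercept in [1,M²]. Each line contains M points, and each point lies on at most M lines. The incidence matrix B therefore has $\operatorname{tr}(BB^T)=M^4$ and $\operatorname{tr}((BB^T)^2)\le2M^5$. As in Lemma 5, at least M³/8 of its singular values are at least $\sqrt{M/2}$.

Choose $M=\lfloor c\,\varepsilon^{-2/5}\rfloor$ for a small constant c, so that an error of O(εN) is within the tolerance of Lemma 4. Repeat the preceding reduction, with a(ℓ) now counting the selected points on ℓ. Divide the k−μt added points evenly between the points of ℓ at x = 0 and x = −1, and accept when the output has height zero.

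If a(ℓ) ≥ t, then the optimum is zero, and a correct run accepts whatever the value of $\varepsilon_r$. A nonvertical line that misses either added location contains at most k/2+βn+2 < (1−ε)qn points. So a correct accepting run returns ℓ, and a(ℓ) ≥ t−O(εN). The rest of the argument is unchanged, with r = Ω(M³). □

## 6. Concluding remarks

We have determined, up to logarithmic factors, the one-pass space and the sample size needed in a slab when both tolerances are small. The exponent 3/8 arises from a single scale, $\delta^{3/4}$. In the upper bound, this is the scale at which the cost of the coarse grid equals the cost given by the incidence inequality. In the lower bound, it is the spacing of rational points whose nonzero residuals from rational lines are at least δ.

Several questions remain open. For unrestricted data, one pass and constant $\varepsilon_r$, the exponent of 1/ε lies between 6/5 and 4/3. Our lower bounds apply to one pass only, so we have not shown that Theorem 3 is optimal among two-pass algorithms. Finally, our halving step uses exhaustive search, and we have not implemented it. It would be useful to have a fast version that works in the same space, and to know the corresponding exponents for the LMS hyperplane.

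## References

Adibelli, A., Tomon, I., 2026. Discrepancy of geometric incidences. arXiv:2608.28354.

Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J.M., Wei, Z., Yi, K., 2013. Mergeable summaries. ACM Trans. Database Syst. 38.

Alexander, R., 1990. Geometric methods in the study of irregularities of distribution. Combinatorica 10, 115–136.

Bagchi, A., Chaudhary, A., Eppstein, D., Goodrich, M.T., 2007. Deterministic sampling and range counting in geometric data streams. ACM Trans. Algorithms 3. arXiv:cs/0307027.

Banaszczyk, W., 1998. Balancing vectors and Gaussian measures of n-dimensional convex bodies. Random Structures Algorithms 12, 351–360.

Chazelle, B., Lvov, A., 2001. A trace bound for the hereditary discrepancy. Discrete Comput. Geom. 26, 221–231.

Cohen, A., Pohoata, C., Zakharov, D., 2023. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253.

Edelsbrunner, H., Souvaine, D.L., 1990. Computing least median of squares regression lines and guided topological sweep. J. Amer. Statist. Assoc. 85, 115–119.

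Elekes, G., 2002. Sums versus products in number theory, algebra and Erdős geometry. In: Paul Erdős and His Mathematics II. Bolyai Soc. Math. Stud. 11, pp. 241–290.

Guth, L., Solomon, N., Wang, H., 2019. Incidence estimates for well spaced tubes. Geom. Funct. Anal. 29, 1844–1863.

Huang, Z., Yi, K., 2017. The communication complexity of distributed epsilon-approximations. SIAM J. Comput. 46.

Larsen, K.G., 2014. On range searching in the group model and combinatorial discrepancy. SIAM J. Comput. 43, 673–686.

Matoušek, J., 1995. Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom. 13, 593–601.

Matoušek, J., Nikolov, A., Talwar, K., 2020. Factorization norms and hereditary discrepancy. Int. Math. Res. Not. 2020, 751–780.

Misra, J., Gries, D., 1982. Finding repeated elements. Sci. Comput. Program. 2, 143–152.

Mount, D.M., Netanyahu, N.S., Romanik, K., Silverman, R., Wu, A.Y., 2007. A practical approximation algorithm for the LMS line estimator. Comput. Statist. Data Anal. 51, 2461–2486.

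Olson, C.F., 1997. An approximation algorithm for least median of squares regression. Inform. Process. Lett. 63, 237–241.

Phillips, J.M., Zheng, Y., 2015. Subsampling in smoothed range spaces. arXiv:1510.09123.

Roth, K.F., 1972. On a problem of Heilbronn, II. Proc. London Math. Soc. 25, 193–212.

Rousseeuw, P.J., 1984. Least median of squares regression. J. Amer. Statist. Assoc. 79, 871–880.

Suri, S., Tóth, C.D., Zhou, Y., 2006. Range counting over multidimensional data streams. Discrete Comput. Geom. 36, 633–655.

Talagrand, M., 1995. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS 81, 73–205.

Wei, Z., Yi, K., 2018. Tight space bounds for two-dimensional approximate range counting. ACM Trans. Algorithms 14.
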